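\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\CF}{C_{\mathrm{CF}}}
\newcommand{\DF}{C_{\mathrm{DF}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}

\begin{document}

\title{Exact Codebook Memory Thresholds for Relaying with Random Linear and Constant Composition Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In oblivious relaying, a relay that does not know the codebook describes the output of a discrete memoryless channel to a receiver over a rate-limited link. The capacity is given by the information bottleneck, whereas a relay that knows the codebook attains the cut-set bound. We determine the capacity between these extremes, where the relay stores an arbitrary function of the whole random codebook, subject only to a bound on its length.

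We first consider random binary linear codes of length $n$ on a binary-input symmetric channel of capacity $0<C_W<1$. At every rate $R$ strictly between the information bottleneck and the cut-set bound, the limiting probability of correct decoding jumps from zero to one when the memory crosses $n^2R^2(1-C_W)/C_W$ bits, to first order. We then consider IID and constant composition codes on any discrete memoryless channel, and find both the capacity and the limiting probability of correct decoding at these rates. In each case, memory does not increase capacity at all until it suffices for the relay to decode.

The converses rest on two structure theorems. One concerns all subspaces of the dual of a random linear code, and uses the polynomial Freiman--Ruzsa theorem. The other is a container theorem for sets of channel inputs with a small image.
\end{abstract}

\section{Introduction}
We consider a transmitter that reaches its receiver only through a relay. The first hop is a discrete memoryless channel (DMC) $W$, used with input distribution $P_X$. The second hop is a noiseless link carrying $B$ bits per channel use. A relay that knows the codebook can decode the message and forward it, which attains the cut-set bound $\min\{B,I(X;Y)\}$.

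Sanderovich \emph{et al.} \cite{SSSK} modeled a relay without this knowledge by drawing the codebook from an IID prior and hiding the outcome from the relay. The capacity then becomes
\begin{equation}
\CF(B)\triangleq\max\{I(X;U):\ I(Y;U)\le B,\ X\to Y\to U\},\label{eq:CF}
\end{equation}
and is achieved by compress-forward. This is the information bottleneck (IB) of \cite{TPB}. The model has become a standard one for remote radio heads \cite{AZCS}.

\subsection{Knowledge of the Codebook}
Wu and Joudeh \cite{WJ} asked whether \eqref{eq:CF} survives when the relay knows some structure of the codebook. They proved that it does when the relay knows that all codewords have a given composition. A composition is described by $O(\log n)$ bits, so their result raises a broader question. How many bits about the codebook, chosen in the best possible way, does a relay need in order to beat the IB?

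Many partial descriptions are conceivable. The relay could store some codewords, some low-weight parity checks, a hash table, or a quantizer trained on the codebook. One might expect the capacity to rise gradually as such information accumulates. We show that it does not, for IID and constant composition codes on any DMC and for random linear codes on binary-input symmetric channels.

Earlier work on this model, including the refined asymptotics in \cite{WJ,LAL}, takes the relay to be fully oblivious; see \cite{WJ2} for the source coding counterpart. In \cite{SES}, a node either knows a given codebook or does not. X.~Wu and Xie \cite{WX} showed that knowing a random codebook whose rate exceeds the relay's channel capacity does not help the relay compress its observation losslessly. Bennatan \emph{et al.} \cite{BSC} showed that a relay can exploit a sparse graph code that it cannot fully decode, so the ensemble matters. Compressed databases are studied in identification and pattern recognition \cite{Tuncel,WO}, where entries are compressed one at a time, and in the work on distance-sensitive Bloom filters \cite{GPSS}.

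\subsection{Connections to Combinatorics}
Our converses first show that a relay which beats the IB can distinguish a slightly enhanced channel output from an IID sequence. It remains to show that a relay with little memory cannot do so.

For linear codes, we show that arbitrary stored information can be replaced by a set of parity checks. We then count the sets of parity checks that are visible through the channel. Both steps use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}.

For independent codewords, we show that all input sets with a small image are nearly covered by members of one small family. This follows the philosophy of the container method \cite{BMS,ST}. The construction combines a pinning argument as in \cite{Montanari} with the minimax proof of the dense model theorem \cite{RTTV}.

\subsection{Contributions and Organization}
First, for random binary linear codes on binary-input symmetric channels, we determine the capacity for every memory rate, with a strong converse. Second, for IID and constant composition codes on any DMC, we determine the capacity for every memory rate. We also find the limiting probability of correct decoding at all rates strictly between the IB and the cut-set bound. Neither converse restricts the form of the stored information or the relay's computation.

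Section \ref{sec:setup} describes the model, and Section \ref{sec:main} states the results. Achievability is proved in Section \ref{sec:ach}. Section \ref{sec:det} contains the reduction to detection, and Sections \ref{sec:lin} and \ref{sec:cc} contain the two converses. Section \ref{sec:end} concludes. Technical lemmas are proved in the appendices.

\subsection{Notation}
All alphabets are finite, and $\log$ has base 2. Bold letters denote sequences of length $n$. We write $[N]=\{1,\dots,\lfloor N\rfloor\}$ and $|a|^+=\max\{a,0\}$. The output distribution of a channel $W$ with input $\omega$ is $\omega\cdot W$, and $P_Y=P_X\cdot W$. Letters of probability zero are deleted, so $P_X$ and $P_Y$ have full support. Constants in $O(\cdot)$ and $o(\cdot)$, and the meaning of ``large $n$'', depend only on the channel, the ensemble and the parameters held fixed.

\section{Problem Setup}\label{sec:setup}
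Fix $R>0$, $B>0$ and $s\ge0$, and let $k=\lceil nR\rceil$ and $N=2^k$. The message $M$ is uniform on $[N]$ and independent of the random codebook $\bm C=(\bm X(1),\dots,\bm X(N))$. Before transmission, the relay is given a string
\[
S=\psi_n(\bm C)
\]
of bounded length, called its \emph{memory}. It then observes the output $\bm Y$ of $W^n$ with input $\bm X(M)$, and forwards $\varphi_n(\bm Y,S)\in[2^{nB}]$. The receiver forms an estimate $\hat M$ from this index and $\bm C$. All three mappings are arbitrary. We consider two kinds of ensemble.

\emph{Random linear codes.} Messages are identified with $\F^k$, and $\bm X(m)=m\sG$ for a uniformly random $k\times n$ binary matrix $\sG$. The memory has at most $skn$ bits, that is, $s$ bits per entry of $\sG$. Here $P_X$ is uniform and the channel is \emph{symmetric}:
\begin{equation}
Y=(\Theta,X+E),\qquad (\Theta,E)\text{ independent of }X,\label{eq:bms}
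\end{equation}
with addition in $\F$. Its capacity is $C_W=1-H(E|\Theta)$. Every binary-input output-symmetric DMC takes this form once each self-symmetric output is split into two equally likely copies. The splitting changes none of the quantities below.

\emph{IID and constant composition codes.} The codewords are independent. Each has distribution $P_X^n$, or each is uniform on a type class whose type tends to $P_X$. The DMC is arbitrary. The memory has at most $sNn$ bits, that is, $s$ bits per symbol of the codebook.

Let $p_n(R,B,s)$ be the largest possible value of $\P\{\hat M=M\}$, averaged over the ensemble. The \emph{capacity} is the supremum of the rates $R$ with $p_n(R,B,s)\to1$. For $s=0$, this is the model of \cite{SSSK,WJ}.

\section{Main Results and Discussions}\label{sec:main}
\subsection{Random Linear Codes}
\begin{theorem}\label{thm:lin}
For random linear codes on a symmetric channel with $0<C_W<1$, the capacity is
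\begin{equation}
C_{\mathrm{lin}}(B,s)=\max\Big\{\CF(B),\ \min\Big\{B,\ C_W,\ \frac{sC_W}{1-C_W}\Big\}\Big\}.
\end{equation}
Moreover, $p_n(R,B,s)\to1$ for $R<C_{\mathrm{lin}}(B,s)$, and $p_n(R,B,s)\to0$ for $R>C_{\mathrm{lin}}(B,s)$.
\end{theorem}
\begin{proof}See Sections \ref{sec:ach} and \ref{sec:lin}.\end{proof}

For $\CF(B)<R<\min\{B,C_W\}$, the critical memory is therefore
\begin{equation}
n^2R^2\,\frac{1-C_W}{C_W}+o(n^2)\ \text{ bits}.\label{eq:crit}
\end{equation}
This is the cost of describing the shortest punctured version of the code that is still decodable. It does not depend on $B$. Saving any fixed amount of link rate over compress-forward thus requires as much memory as reaching the cut-set bound.

\subsection{IID and Constant Composition Codes}
With $Z\to X\to Y$ a Markov chain, define
\begin{align}
\DF(s)&\triangleq\max\{I(Z;Y):\ I(X;Z|Y)\le s\},\\
s^*(R)&\triangleq\min\{I(X;Z|Y):\ I(Z;Y)\ge R\},\qquad R\le I(X;Y).
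\end{align}
The same tradeoff appears in common randomness generation \cite{AC}. By the support lemma and time sharing, the extrema are attained, and $\CF$ and $\DF$ are nondecreasing, concave and continuous on $[0,\infty)$.

\begin{theorem}\label{thm:cc}
For IID or constant composition codes on any DMC, the capacity is
\begin{equation}
C(B,s)=\max\big\{\CF(B),\ \min\{B,\DF(s)\}\big\}.
\end{equation}
Moreover, if $\CF(B)<R<\min\{B,I(X;Y)\}$, then $s^*(R)>0$ and
\begin{equation}
\lim_{n\to\infty}p_n(R,B,s)=\min\{1,\ s/s^*(R)\}.\label{eq:limit}
\end{equation}
\end{theorem}
\begin{proof}See Sections \ref{sec:ach} and \ref{sec:cc}.\end{proof}

The formula contains two bottlenecks, running in opposite directions. The variable $U$ compresses the observation, and $Z$ compresses the codebook. No combination of the two does better than the better one. By \eqref{eq:limit}, a relay that is short of memory should spend all of it on a fraction of the messages. Taking $s=0$ and maximizing over $P_X$ gives the capacity in \cite[Theorem 2]{WJ}.

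\begin{remark}[Binary symmetric channel]
Let $W$ have crossover probability $p$, and let $P_X$ be uniform. Write $R=1-h(p*q)$, where $h$ is the binary entropy function and $*$ is binary convolution. By Mrs.\ Gerber's lemma \cite{EK}, an oblivious relay needs $B=1-h(q)$, and $s^*(R)=h(p*q)-h(q)$. A full description of the set of codewords corresponds to $s=1-R$ in either ensemble. For $p=q=0.11$ we have $R\approx0.29$, and an oblivious relay needs $B\approx0.50$. Reliable communication at any smaller $B$ requires about $30\%$ of the full description of an IID code, and about $40\%$ of that of a linear code.
\end{remark}

\subsection{Two Structure Theorems}
Consider the channel \eqref{eq:bms}. For an input $\bm X$, let
\[
\Delta(\bm X)\triangleq D(P_{\bm Y}\|P_Y^n)=n-H(\bm X+\bm E|\bm\Theta).
\]
For a subspace $\cD\subseteq\F^n$, with basis given by the rows of $\sH$, let
\[
\Delta(\cD)\triangleq\dim\cD-H(\sH\bm E|\bm\Theta).
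\]
This equals $\Delta(\bm X)$ for $\bm X$ uniform on $\cD^\perp$. It measures how visible the parity checks in $\cD$ are at the channel output.

\begin{theorem}\label{thm:dual}
Consider a symmetric channel with $0<C_W<1$. Fix $0<s<R(1-C_W)/C_W$ and $\delta>0$. With probability tending to one, every subspace $\cD$ of the dual of the code generated by $\sG$ with $\dim\cD\le sn$ satisfies $\Delta(\cD)\le\delta n$.
\end{theorem}
\begin{proof}See Section \ref{sec:count}.\end{proof}

The subspace may be chosen after the code is seen. For $R<C_W$, the dual of a decodable punctured code shows that the bound on $s$ cannot be increased.

Now consider any DMC. For $T\subseteq\cY^n$, let $T^{\leftarrow}\triangleq\{\bm x:W^n(T|\bm x)\ge1/n\}$.

\begin{theorem}\label{thm:cont}
Fix $s>0$, $\delta>0$ and $r>\DF(s)$. There is $\delta'>0$ such that, for large $n$, there is a family $\mathcal F_n$ of subsets of $\cX^n$ with the following properties.
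\begin{enumerate}
\item $\log|\mathcal F_n|\le2^{nr}$, and $P_X^n(F)\le2^{-n\delta'}$ for every $F\in\mathcal F_n$.
\item Whenever $P_Y^n(T)\le2^{-n\delta}$, some $F\in\mathcal F_n$ satisfies $P_X^n(T^{\leftarrow}\setminus F)\le2^{-ns}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:iterate}.\end{proof}

\section{Achievable Rates}\label{sec:ach}
\subsection{Compress-Forward}
Rates below $\CF(B)$ need no memory \cite{SSSK,WJ}. The relay covers $\bm Y$ by a jointly typical sequence $\bm u$, and the receiver looks for the unique codeword that is jointly typical with $\bm u$. The analysis uses only the marginal distribution of the codewords and their pairwise independence. It therefore applies to the nonzero messages of a random linear code as well.

\subsection{Decode-Forward with Linear Codes}
Let $R<\min\{B,C_W,sC_W/(1-C_W)\}$. Choose $C'\in(R,C_W)$ with $R(1-C')/C'<s$, and let $\ell=\lceil k/C'\rceil$. The first $\ell$ columns of $\sG$ have rank $k$ with probability tending to one. The relay stores their row space, which takes $k(\ell-k)+O(1)\le skn$ bits for large $n$.

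This is a random linear code of rate at most $C'<C_W$, so the relay decodes it with vanishing error probability \cite{Gallager}. The relay forwards the $k$-bit lexicographic rank of the decoded word. The receiver converts this rank into the message.

\subsection{Decode-Forward with Independent Codewords}
Let $\CF(B)<R<\min\{B,I(X;Y)\}$, and let $Z_0$ attain $s^*(R)$. By erasing $Z_0$ at random, we may assume that $I(Z_0;Y)=R$. Then $I(X;Z_0)=R+s^*(R)$. If $s^*(R)=0$, then $U=Z_0$ is feasible in \eqref{eq:CF} and gives $\CF(B)\ge R$. Hence $s^*(R)>0$.

Assume $s>0$, and fix $0<\theta<\min\{1,s/s^*(R)\}$. Time sharing $Z_0$ with a small amount of $X$ gives a variable $Z$ and an $\epsilon>0$ with
\[
I(Z;Y)>R+\epsilon,\qquad\theta\,(I(X;Z)+\epsilon-R)<s.
\]
As in \cite{Tuncel,WO}, quantize each codeword to a jointly typical sequence from a fixed set of $2^{n(I(X;Z)+\epsilon)}$ sequences. By the covering lemma \cite{EK}, this succeeds for a given codeword with probability tending to one. The relay stores the quantizations of the first $\lfloor\theta N\rfloor$ codewords as an unordered multiset. Counting multisets shows that this takes at most
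\[
\theta N\big(n(I(X;Z)+\epsilon-R)+O(1)\big)\le sNn\quad\text{bits}.
\]
The relay forwards the rank of a stored sequence that is jointly typical with $\bm Y$. The receiver outputs a message with that quantization.

Suppose $M\le\theta N$. The correct sequence is jointly typical with $\bm Y$ with probability tending to one. The quantization of any other codeword is independent of $\bm Y$, whose distribution is at most $2^{o(n)}P_Y^n$. With a small enough typicality parameter, it is jointly typical with $\bm Y$ with probability at most $2^{-n(I(Z;Y)-\epsilon)}$. The union bound gives $\liminf p_n\ge\theta$. This proves the direct parts of Theorem \ref{thm:cc}.

\section{From Relays to Detectors}\label{sec:det}
\subsection{Preliminaries}
We use two standard facts, in the following forms.

\begin{lemma}\label{lem:dual}
(a) For $B>0$, there are $\lambda\ge0$ and $v:\cY\to\mathbb R$ with $\E_{P_Y}v=0$ such that, for every pmf $\nu$ on $\cY$,
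\[
D(\nu\cdot P_{X|Y}\|P_X)\le\CF(B)+\lambda\big(D(\nu\|P_Y)-B\big)+\E_\nu v.
\]
(b) For $s>0$, there are $\lambda\ge0$ and $v:\cX\to\mathbb R$ with $\E_{P_X}v=0$ such that, for every pmf $\omega$ on $\cX$,
\[
D(\omega\cdot W\|P_Y)\le\DF(s)+\lambda\big(D(\omega\|P_X)-D(\omega\cdot W\|P_Y)-s\big)+\E_\omega v.
\]
\end{lemma}

\begin{lemma}[Blowing up]\label{lem:blow}
For a set $A$ of sequences of length $b$, let $A^{+\ell}$ be its Hamming neighborhood of radius $\sqrt{2b\ell}$. If $\mu$ is a product distribution and $\mu(A)\ge2^{-\ell}$, then $\mu(A^{+\ell})\ge1-2^{-\ell}$. For $A\subseteq\cY^b$, we also have
\[
P_Y^b(A^{+\ell})\le2^{c_0b^{3/4}\ell^{1/4}}P_Y^b(A),
\]
where $c_0$ depends only on $P_Y$.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:pre}.

\subsection{The Reduction}
For $\gamma\in(0,1)$, let $W_\gamma$ be the channel whose output $\tilde Y$ consists of $Y$, an independent flag $J$ with $\P\{J=1\}=\gamma$, and the input $X$ if $J=1$.

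\begin{lemma}\label{lem:det}
Let $R>\CF(B)$ and $\gamma\in(0,1)$. There is $\delta>0$ such that the following holds for large $n$. For every $\varphi:\cY^n\to[2^{nB}]$, there is a set $T_\varphi$ with $P_{\tilde Y}^n(T_\varphi)\le2^{-n\delta}$ such that every fixed codebook and decoder used with $\varphi$ satisfy
\begin{equation}
\P\{\hat M=M\}\le\frac1N\sum_{m=1}^NW_\gamma^n(T_\varphi|\bm x(m))+o(1).\label{eq:det}
\end{equation}
\end{lemma}
\begin{proof}
Take $\lambda$ and $v$ from Lemma \ref{lem:dual}(a), and choose $\epsilon>0$ with $\CF(B)+(\lambda+5)\epsilon<R$. Let $A_l=\varphi^{-1}(l)$.

We construct $T_\varphi$ under the IID distribution, using the auxiliary variable of \cite{AK}. For $\bm y\in A_l$, let $\nu_i$ be the distribution of $Y_i$ under $P_Y^n$, given $\bm Y\in A_l$ and $Y^{i-1}=y^{i-1}$. Then
\begin{equation}
\prod_i\nu_i(y_i)=P_Y^n(\bm y)/P_Y^n(A_l).\label{eq:chain}
\end{equation}
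Put $\omega_i=\nu_i\cdot P_{X|Y}$, and define
\begin{align*}
c_i(x)&=\log\Big(2^{-\epsilon}\frac{\omega_i(x)}{P_X(x)}+1-2^{-\epsilon}\Big),\\
\xi_i&=\frac{J_i}{\gamma}c_i(X_i)-\lambda\log\frac{\nu_i(Y_i)}{P_Y(Y_i)}-v(Y_i).
\end{align*}
The $c_i$ are uniformly bounded, and each $\xi_i$ is a function of $\tilde{\bm Y}$. With $\kappa=\CF(B)-\lambda B$, let $T_\varphi$ be the union of the three events
\[
P_Y^n(A_{\varphi(\bm Y)})<2^{-n(B+\epsilon)},\qquad\sum_iv(Y_i)>n\epsilon,\qquad\sum_i\xi_i>n(\kappa+\epsilon).
\]
Under the IID distribution, the first has probability at most $2^{-n\epsilon}$. The second is exponentially unlikely by Hoeffding's inequality.

For the third, condition on $\varphi(\bm Y)$ and $(X^{i-1},Y^{i-1},J^{i-1})$. The pair $(Y_i,X_i)$ then has distribution $\nu_i\times P_{X|Y}$. Gibbs' inequality gives $\E_{\omega_i}c_i\le D(\omega_i\|P_X)$, so by Lemma \ref{lem:dual}(a) the conditional mean of $\xi_i$ is at most $\kappa$. Also, $|\xi_i|\le O(1)+\lambda\log(1/\nu_i(Y_i))$, and $1/\nu_i(Y_i)$ has conditional mean at most $|\cY|$. Thus $2^{|\xi_i|/(1+\lambda)}$ has bounded conditional mean. A Taylor expansion now gives a constant $t>0$ such that $2^{t\xi_i}$ has conditional mean at most $2^{t(\kappa+\epsilon/2)}$. By Markov's inequality, the third event has probability at most $2^{-nt\epsilon/2}$.

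Next, fix a codebook and a decoder $l\mapsto\hat m(l)$, and let
\[
\Lambda(\bm x,\bm y)=\sum_i\log\frac{\omega_i(x_i)}{P_X(x_i)}\le\sum_ic_i(x_i)+n\epsilon.
\]
By \eqref{eq:chain}, outside $T_\varphi$ we have $\gamma^{-1}\sum_iJ_ic_i(x_i)\le n(\CF(B)+(\lambda+2)\epsilon)$. For fixed $(\bm x,\bm y)$, Chebyshev's inequality shows that the left side is within $n\epsilon$ of $\sum_ic_i(x_i)$ with probability $1-O(1/n)$. Hence
\begin{equation}
\P\{\Lambda>n(R-\epsilon)\}\le\P\{\tilde{\bm Y}\in T_\varphi\}+o(1).\label{eq:large}
\end{equation}
Finally, if $\bm y\in A_l$ and $W^n(\bm y|\bm x)>0$, then Bayes' rule and \eqref{eq:chain} give
\[
W^n(\bm y|\bm x)=P_Y^n(A_l)\,2^{\Lambda(\bm x,\bm y)}\prod_i\frac{\nu_i(y_i)P_{X|Y}(x_i|y_i)}{\omega_i(x_i)}.
\]
The $i$th factor of the product is a pmf in $y_i$, given $(l,y^{i-1},x_i)$. For fixed $l$ and $\bm x$, the product therefore sums to at most one over $\bm y$. Taking $\bm x=\bm x(\hat m(l))$, we get
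\[
\P\{\hat M=M,\ \Lambda\le n(R-\epsilon)\}\le\frac{2^{n(R-\epsilon)}}N\sum_lP_Y^n(A_l)\le2^{-n\epsilon}.
\]
Adding \eqref{eq:large} proves \eqref{eq:det}.
\end{proof}

\section{Converse for Linear Codes}\label{sec:lin}
\subsection{Results from Additive Combinatorics}
The Ruzsa distance between $\F^n$-valued random variables is
\[
d[A;A']=H(\bar A+\bar A')-\tfrac12H(A)-\tfrac12H(A')\ \ge0,
\]
where $\bar A$ and $\bar A'$ are independent copies of $A$ and $A'$. Write $U_\cV$ for a uniform element of a subspace $\cV$. We use three published results.

\begin{itemize}
\item[(F1)] \cite[Lemma A.2]{GGMT} For jointly distributed $A,A'$ with sum $\Sigma$,
\[
\sum_z\P\{\Sigma=z\}\,d[(A|\Sigma=z);(A'|\Sigma=z)]\le3I(A;A')+2H(\Sigma)-H(A)-H(A').
\]
\item[(F2)] \cite[Theorem 1.8]{GGMT} For any $A,A'$, some subspace $\cV$ has $d[A;U_\cV]\le11\,d[A;A']$.
\item[(F3)] There is an absolute constant $c_1$ with the following property. Suppose that $\Lambda\ge2$, and that a nonempty set $A\subseteq\F^d$ contains at least $|A|^3/\Lambda$ solutions of $a_1+a_2=a_3+a_4$. Then there is a subspace $\cK$ with $|\cK|\le|A|$, one of whose cosets contains at least $\Lambda^{-c_1}|A|$ elements of $A$.
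\end{itemize}
Fact (F3) is the Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} followed by \cite[Theorem 1.2]{GGMT}.

\subsection{From Memory to Parity Checks}
\begin{lemma}\label{lem:linear}
Fix a symmetric channel, $0<s_1<s_2$ and $c,\delta>0$, and let $n$ be large. Let $P_Y^n(T)\le2^{-n\delta}$, and let $\mathcal G$ be a set of at least $2^{kn(1-s_1)}$ generator matrices. Suppose that, for each of them, a uniformly chosen codeword produces an output in $T$ with probability at least $c$. Then for some matrix in $\mathcal G$, the dual code has a subspace $\cD$ with $\dim\cD\le s_2n$ and $\Delta(\cD)>c\delta n/2$.
\end{lemma}
\begin{proof}
Let $\sG$ be uniform on $\mathcal G$. Let $m_1,m_2,\dots$ be independent and uniform on $\F^k$, and put $\bm X_i=m_i\sG$. By exchangeability, $e_j=H(\bm X_{j+1}|\bm X_1,\dots,\bm X_j)\in[0,n]$ is nonincreasing in $j$.

The matrix with rows $m_1,\dots,m_k$ has a kernel of expected size less than two, so its expected corank is at most one. Given this matrix, $\sG$ is determined by $\bm X_1,\dots,\bm X_k$ and $n$ further bits per unit of corank. Hence
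\[
\sum_{j<k}e_j\ge H(\sG)-n\ge kn(1-s_1)-n.
\]
Let $t=\lceil\sqrt n\rceil$. The sum is at most $tn+ke_t$, so $e_t\ge n(1-s_1)-O(\sqrt n)$. Choose $j<t$ with $e_j-e_{j+1}\le\sqrt n$, and put
\[
A=\bm X_{j+1},\qquad A'=\bm X_{j+2},\qquad\Gamma=(\bm X_1,\dots,\bm X_j,A+A').
\]
Given $\sG$, the vector $A$ is uniform on the code and independent of $\Gamma$. Moreover, $H(A|\Gamma)=e_{j+1}\ge e_t$.

Given $\bm X_1,\dots,\bm X_j$, the vectors $A$, $A'$ and $A+A'$ have the same distribution. The conditional mutual information of $A$ and $A'$ is $e_j-e_{j+1}$. Apply (F1) and (F2) conditionally, and write $A_\Gamma$ for a variable with the conditional distribution of $A$ at the realized value of $\Gamma$. We obtain a subspace $\cV=\cV(\Gamma)$ such that $\rho=d[A_\Gamma;U_\cV]$ has mean at most $33\sqrt n$. By the definition of the distance, for $U_\cV$ independent of $A_\Gamma$,
\begin{equation}
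0\le H(A_\Gamma+U_\cV)-H(A_\Gamma)\le2\rho,\qquad0\le H(A_\Gamma+U_\cV)-\dim\cV\le2\rho.\label{eq:rho}
\end{equation}
We draw three consequences.

First, $\dim\cV\ge H(A_\Gamma)-2\rho$. Thus the expected codimension of $\cV$ is at most $s_1n+O(\sqrt n)$.

Second, let $\cV^+$ be the sum of $\cV$ and the code. Given $(\sG,\Gamma)$, the entropy of $A$ modulo $\cV$ is $\dim\cV^+-\dim\cV$. Given $\Gamma$ alone, it is the second difference in \eqref{eq:rho}. Hence $\E[\dim\cV^+-\dim\cV]\le66\sqrt n$.

Third, the distribution of $A_\Gamma$ is a mixture of uniform distributions on codes from $\mathcal G$. Its output lies in $T$ with probability at least $c$, so data processing gives $\Delta(A_\Gamma)\ge c\delta n-1$. Data processing also gives
\[
\Delta(A_\Gamma)-\Delta(A_\Gamma+U_\cV)=I(U_\cV;A_\Gamma+U_\cV+\bm E|\bm\Theta)\le I(U_\cV;A_\Gamma+U_\cV)\le2\rho.
\]
Adding an independent vector cannot increase $\Delta$, and decreases it by at most the entropy of that vector. Therefore
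\[
\Delta(U_{\cV^+})\ge c\delta n-1-2\rho-(\dim\cV^+-\dim\cV).
\]

By Markov's inequality, the right side exceeds $c\delta n/2$ with probability $1-o(1)$. The codimension of $\cV^+$ is at most $s_2n$ with probability at least $1-s_1/s_2-o(1)$. Take a realization for which both hold, and let $\cD=(\cV^+)^\perp$.
\end{proof}

\subsection{Approximate Periods of the Syndrome}
Fix $\delta\in(0,1)$. Call a $d\times n$ matrix $\sH$, with $d\le n$, \emph{aperiodic} if every subspace $\cK\subseteq\F^d$ satisfies
\begin{equation}
H(\sH\bm E\,|\,\sH\bm E\bmod\cK,\ \bm\Theta)\le(1-\delta/2)\dim\cK.\label{eq:aper}
\end{equation}
Define a unit vector $f$ and its translates by
\[
f(\bm\theta,x)=\sqrt{\P\{\bm\Theta=\bm\theta,\ \sH\bm E=x\}},\qquad(\tau_hf)(\bm\theta,x)=f(\bm\theta,x+h).
\]
Then $\beta_\sH(h)=\langle f,\tau_hf\rangle\in[0,1]$ is the Bhattacharyya coefficient between the syndrome and its shift by $h$, given $\bm\Theta$.

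\begin{lemma}\label{lem:period}
Fix $\epsilon,\alpha\in(0,1)$. For large $n$, every aperiodic $\sH$ satisfies $|\{h:\beta_\sH(h)\ge\epsilon\}|\le2^{\alpha n}$.
\end{lemma}
\begin{proof}
Write $\beta=\beta_\sH$. We first find $c_2>0$, depending only on $\delta$, $\alpha$ and the channel, such that
\begin{equation}
\frac1{|\cK|}\sum_{h\in a+\cK}\beta(h)\le4\cdot2^{-c_2n}\qquad\text{for all $a$, whenever }\dim\cK\ge\alpha n/2.\label{eq:coset}
\end{equation}
Call a set $\{\bm\theta\}\times(x+\cK)$ a fiber. Let $\cL_0$ be the set of values of $(\bm\Theta,\sH\bm E)$ whose conditional probability within their fiber is at least $|\cK|^{-(1-\delta/4)}$. It has at most $|\cK|2^{-\delta\alpha n/8}$ points in each fiber. By \eqref{eq:aper} and Markov's inequality, it has probability at least $\delta/4$.

For $\chi>0$, let $\cL$ consist of the pairs $(\bm\theta,x)$ such that $(\bm\theta',x+\sH\bm e)\in\cL_0$ for some $\bm\theta'$ within distance $\chi n$ of $\bm\theta$ and some $\bm e$ of weight at most $\chi n$. Choose $\chi$ so small that there are at most $2^{\delta\alpha n/16}$ choices of $(\bm\theta',\bm e)$ for each $\bm\theta$. Put $c_2=\min\{\delta\alpha/16,\chi^2/2\}$. Then $\cL$ has at most $|\cK|2^{-c_2n}$ points in each fiber. Lemma \ref{lem:blow}, applied to the IID pairs $(\Theta_i,E_i)$, shows that $\cL$ has probability at least $1-2^{-c_2n}$.

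Let $\Pi$ be the orthogonal projection that averages over fibers. The Cauchy--Schwarz inequality on each fiber gives $\|\Pi(f1_\cL)\|^2\le2^{-c_2n}$. We also have $\|f-f1_\cL\|^2\le2^{-c_2n}$. The left side of \eqref{eq:coset} equals $\langle\Pi f,\tau_a\Pi f\rangle\le\|\Pi f\|^2$, so \eqref{eq:coset} follows from the triangle inequality.

We now use nested level sets, as in \cite[Section 2.6]{TV}. Let $\epsilon_0=\epsilon$, $\epsilon_{t+1}=\epsilon_t^2/2$ and $A_t=\{h:\beta(h)\ge\epsilon_t\}$. These sets increase with $t$ and contain $0$. For independent uniform $a,a'\in A_t$,
\[
\epsilon_t^2\le\langle f,\E\tau_af\rangle^2\le\|\E\tau_af\|^2=\E\beta(a+a').
\]
Hence $a+a'\in A_{t+1}$ with probability at least $\epsilon_{t+1}$.

Fix an integer $t_0$ with $c_1/t_0<\min\{c_2,\alpha/2\}$. Since $1\le|A_t|\le2^n$, some $t<t_0$ has $|A_{t+1}|\le2^{n/t_0}|A_t|$. By the Cauchy--Schwarz inequality, $A_t$ then satisfies the hypothesis of (F3) with $\Lambda=2^{n/t_0}/\epsilon_{t_0}^2$. The resulting subspace has $|\cK|\ge\Lambda^{-c_1}|A_0|$, and the average of $\beta$ over one of its cosets is at least $\epsilon_{t_0}\Lambda^{-c_1}$. For large $n$, \eqref{eq:coset} forces $\dim\cK<\alpha n/2$. Therefore $|A_0|\le\Lambda^{c_1}2^{\alpha n/2}\le2^{\alpha n}$.
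\end{proof}

\subsection{Proof of Theorem \ref{thm:dual}}\label{sec:count}
We may assume $\delta<1$. Suppose that $\dim\cD\le sn$ and $\Delta(\cD)>\delta n$. Let $\cD'$ maximize $\Delta(\cD')-(\delta/2)\dim\cD'$ among the subspaces of $\cD$. The maximum exceeds $\delta n/2$, so $d=\dim\cD'$ lies in $[\delta n/2,sn]$.

Let $\sH$ be any basis matrix of $\cD'$. Reducing $\sH\bm E$ modulo $\cK$ gives the syndrome of a subspace $\cD''\subseteq\cD'$ of dimension $d-\dim\cK$. Maximality gives $\Delta(\cD')-\Delta(\cD'')\ge(\delta/2)\dim\cK$, which is \eqref{eq:aper}. Thus every basis matrix of $\cD'$ is aperiodic. It suffices to show that the dual code is unlikely to contain such a subspace.

Choose $\epsilon\in(0,1-C_W)$ so small that
\[
g\triangleq R-s\Big(\frac1{1-C_W-\epsilon}-1\Big)>0,
\]
and choose $0<\alpha<\min\{1,g\delta/2\}$. We count the aperiodic $d\times n$ matrices column by column. Let the columns be $h_1,\dots,h_n$, and let $\Sigma_i=\sum_{j\le i}E_jh_j$. Let $\beta_i$ be the Bhattacharyya coefficient defined by the first $i$ columns. Then
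\begin{align}
H(\Sigma_i|\bm\Theta)-H(\Sigma_{i-1}|\bm\Theta)&=I(E_i;\Sigma_i|\bm\Theta)\nonumber\\
&=1-C_W-H(E_i|\Sigma_i,\bm\Theta)\nonumber\\
&\ge1-C_W-\beta_{i-1}(h_i).\label{eq:gain}
\end{align}
In \eqref{eq:gain}, we bound the entropy of a bit with posterior $(p,1-p)$ by $2\sqrt{p(1-p)}$. The mean of this bound is $\beta_{i-1}(h_i)$ times the mean of the same bound for the prior of $E_i$ given $\Theta_i$, and the latter is at most one.

The increments on the left are nonnegative and sum to at most $d$. Hence at most $d/(1-C_W-\epsilon)$ columns have $\beta_{i-1}(h_i)<\epsilon$. We describe each of these with $d$ bits.

Every other column lies in $\{h:\beta_{i-1}(h)\ge\epsilon\}$, a set determined by the earlier columns. Adding independent noise cannot decrease a Bhattacharyya coefficient, so $\beta_{i-1}\le\beta_\sH$. By Lemma \ref{lem:period}, this set has at most $2^{\alpha n}$ elements. With $n$ more bits to record which columns are of which kind, the number of aperiodic matrices is at most
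\[
2^{d^2/(1-C_W-\epsilon)+\alpha n^2+n}.
\]
A subspace of dimension $d$ has at least $2^{d^2-2}$ basis matrices, and it lies in the dual code with probability $2^{-kd}$. The probability that a subspace $\cD'$ as above exists is therefore at most
\[
\sum_{\delta n/2\le d\le sn}2^{d^2/(1-C_W-\epsilon)-d^2-kd+\alpha n^2+n+2}\le sn\,2^{-(g\delta/2-\alpha)n^2+n+2}.
\]
This tends to zero, which proves Theorem \ref{thm:dual}.

\subsection{Main Proof}
If $R>B$, then $p_n\le2^{n(B-R)}$. If $R>C_W$, the strong converse for the DMC applies. In the remaining case, $R>\CF(B)$ and $s<R(1-C_W)/C_W$.

The channel $W_\gamma$ is symmetric, because revealing $X$ amounts to appending $E$ to $\Theta$. Its capacity is $C_\gamma=C_W+\gamma(1-C_W)$. Choose $\gamma$, $s_1$ and $s_2$ such that
\[
s<s_1<s_2<R(1-C_\gamma)/C_\gamma.
\]
For each memory value $\sigma$, let $T_\sigma$ be the set that Lemma \ref{lem:det} assigns to $\varphi_n(\cdot,\sigma)$, and let $\delta$ be the constant of that lemma.

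Fix $c>0$. Call $\sG$ \emph{regular} if it satisfies the conclusion of Theorem \ref{thm:dual} for $W_\gamma$, with parameters $s_2$ and $c\delta/2$. Let $\mathcal G_\sigma$ be the set of regular matrices for which $\P\{\tilde{\bm Y}\in T_\sigma|\sG\}\ge c$. By Lemma \ref{lem:linear}, each $\mathcal G_\sigma$ has probability less than $2^{-s_1kn}$. There are at most $2^{skn}$ memory values, so with probability tending to one $\sG$ is regular and lies in no $\mathcal G_\sigma$. Now \eqref{eq:det} gives $\limsup p_n\le c$. Since $c$ is arbitrary, Theorem \ref{thm:lin} follows.

\section{Converse for IID and Constant Composition Codes}\label{sec:cc}
We first prove Theorem \ref{thm:cont}. Fix $\DF(s)<r_0<r_1<r_2<r$, take $\lambda$ and $v$ from Lemma \ref{lem:dual}(b), and let
\[
F_0=\Big\{\bm x:\sum_iv(x_i)>n\big(r_0-\DF(s)\big)\Big\}.
\]
By Hoeffding's inequality, $P_X^n(F_0)$ is exponentially small. The main step is the following lemma.

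\begin{lemma}\label{lem:step}
There is a constant $c$ such that, for large $n$, there is a family $\mathcal T_n$ of subsets of $\cY^n$ with the following properties.
\begin{enumerate}
\item $\log|\mathcal T_n|\le2^{nr_2}$, and $P_Y^n(\hat T)\le2^{-n\delta/2}$ for every $\hat T\in\mathcal T_n$.
\item Let $P_Y^n(T)\le2^{-n\delta}$, and let $A\subseteq T^\leftarrow\setminus F_0$ have $P_X^n(A)\ge2^{-ns}$. Let $Q$ be the output distribution for the input $P_X^n(\cdot|A)$. Then $Q(\hat T)\ge n^{-c}$ for some $\hat T\in\mathcal T_n$.
\end{enumerate}
\end{lemma}

The proof occupies the next two subsections. We split the coordinates into blocks, record the target set only on a sparse product grid, and rebuild it one block at a time.

\subsection{Choosing the Blocks}
Let $\bm X\sim P_X^n(\cdot|A)$, and let $\bm Y\sim Q$ be the output. For any ordering of the coordinates, put $V_i=(Y^{i-1},X_{i+1}^n)$. Then $V_i\to X_i\to Y_i$. Let $d_i$ be the divergence of the distribution of $(Y^i,X_{i+1}^n)$ from $P_Y^i\times P_X^{n-i}$. By the chain rule,
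\[
d_{i-1}-d_i=\E\big[D(P_{X_i|V_i}\|P_X)-D(P_{Y_i|V_i}\|P_Y)\big].
\]
These terms sum to at most $d_0\le ns$. Since $A$ avoids $F_0$, Lemma \ref{lem:dual}(b) gives
\begin{equation}
\sum_i\E D(P_{Y_i|V_i}\|P_Y)\le nr_0.\label{eq:profile}
\end{equation}

Let $L$ be a large constant integer, and let $b=\lfloor n/L^2\rfloor$. For a uniformly random permutation $\pi$, let $a(j)$ be the mean of $H(Y_{\pi(j+1)}|Y_{\pi(1)},\dots,Y_{\pi(j)})$. This is nonincreasing in $j$ and lies in $[0,\log|\cY|]$. Hence some $K\in\{L^2-L,\dots,L^2-1\}$ has
\[
a((K-1)b)-a(Kb)\le(\log|\cY|)/L.
\]
Divide the first $Kb$ permuted coordinates into $K$ consecutive blocks. Until the end of the proof of Lemma \ref{lem:step}, $y=(y_1,\dots,y_K)$ denotes the contents of the blocks, and $y_{-t}$ denotes all blocks but the $t$th. We use $Q$ for its marginal on the blocks, and $P$ for the product of copies of $P_Y$ on any set of coordinates. Let $\mu_t(\cdot|y_{-t})$ be the product of the $b$ single-letter marginals of $Q(\cdot|y_{-t})$, and define
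\[
\iota_t(y)=\log\frac{Q(y_t|y_{-t})}{P(y_t)},\qquad\kappa_t(y)=\log\frac{Q(y_t|y_{-t})}{\mu_t(y_t|y_{-t})}.
\]
Averaged over $\pi$, the mean of $\kappa_t$ is $\sum_{j=0}^{b-1}[a((K-1)b)-a((K-1)b+j)]$. We can therefore fix $\pi$ such that
\begin{equation}
\sum_t\E_Q\kappa_t\le\frac{n\log|\cY|}L,\qquad\sum_t\E_Q\iota_t\le nr_0.\label{eq:means}
\end{equation}
The second bound holds for every $\pi$. To see this, expand $\E_Q\iota_t$ by the chain rule. In the term for coordinate $i$, the conditioning variables are generated from $V_i$ by independent channel noise. That term is thus at most the $i$th term of \eqref{eq:profile}.

Let $T'$ be the projection of $T^{+\log n}$ onto the blocks. Since $A\subseteq T^\leftarrow$, Lemma \ref{lem:blow} gives $Q(T')\ge1-1/n$. At most $n/L+L^2$ coordinates are discarded. With $p=\min_yP_Y(y)$, we obtain
\begin{equation}
P(T')\le p^{-n/L}\,2^{-n\delta+o(n)}.\label{eq:proj}
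\end{equation}

The negative parts of $\iota_t$ and $\kappa_t$ have mean at most $\log e$, as for any log-likelihood ratio. Apply Markov's inequality to \eqref{eq:means}. For large $L$, the event
\[
y\in T',\qquad\sum_t|\iota_t(y)|^+\le nr_1,\qquad\sum_t|\kappa_t(y)|^+\le n/\sqrt L
\]
has $Q$-probability bounded away from zero. On this event, the ceilings of the $2K$ numbers $|\iota_t|^+$ and $|\kappa_t|^+$ take $O(n^{2K})$ joint values. They are therefore constant on a subset $\mathcal E$ with $Q(\mathcal E)\ge n^{-2K-1}$. Put $Q'=Q(\cdot|\mathcal E)$.

Call $y_{-t}$ \emph{good} if $Q(\mathcal E|y_{-t})\ge Q(\mathcal E)/n$. This has $Q'$-probability at least $1-1/n$. For good $y_{-t}$, we have $Q'(y_t|y_{-t})\le n^{2K+2}Q(y_t|y_{-t})1_{\mathcal E}(y)$.

Finally, we discretize the product distributions. Round the entries of each marginal up to multiples of $1/n$, and normalize. This yields a fixed family $\mathcal M$ of at most $(n+1)^{|\cY|b}$ product distributions on $\cY^b$. Every product distribution is at most $(1+|\cY|/n)^b\le e^{|\cY|}$ times a member of $\mathcal M$. Altogether, there are nonnegative integers $\rho_t,\eta_t$ with
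\begin{equation}
\sum_t\rho_t\le nr_1+O(\log n),\qquad\sum_t\eta_t\le n/\sqrt L+O(\log n),\label{eq:budget}
\end{equation}
such that, for each good $y_{-t}$, some $\mu\in\mathcal M$ satisfies
\begin{equation}
Q'(\cdot|y_{-t})\le\min\{2^{\rho_t}P,\ 2^{\eta_t}\mu\}.\label{eq:dom}
\end{equation}

\subsection{Reconstruction from a Grid}
The next lemma rebuilds a single block from a sample.

\begin{lemma}\label{lem:dense}
Let $\rho,\eta=O(n)$ be nonnegative integers, and let $m=n^62^{\rho+\eta}$. Let $g=(g(1),\dots,g(m))$ be an IID sample from $P=P_Y^b$. For $\mu\in\mathcal M$, put $u_\mu=\min\{2^\rho,2^\eta\mu/P\}$. There are maps $\Phi_g$ from subsets of $[m]$ to subsets of $\cY^b$ such that
\begin{equation}
P(\Phi_g(I))\le2^{\zeta(\eta)}\frac{|I|}m,\qquad\zeta(\eta)=2\eta+7+c_0b^{3/4}(\eta+\log n)^{1/4}.\label{eq:size}
\end{equation}
With probability $1-O(1/n)$ over $g$, the following holds for all $I\subseteq[m]$ and $\mu\in\mathcal M$:
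\begin{equation}
\frac1m\sum_{j\in I}u_\mu(g(j))\ge\frac12\quad\Longrightarrow\quad\mu(\Phi_g(I))\ge1-\frac{2^{-\eta}}n.\label{eq:cover}
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:dense}.\end{proof}

Fix these maps once and for all. For each block $t$, draw an independent sample $g_t$ of size $m_t$ with parameters $(\rho_t,\eta_t)$, and let $\Phi_t$ be its map. For $0\le t\le K$, let
\[
\mathcal Z_t=[m_1]\times\dots\times[m_t]\times(\cY^b)^{K-t}.
\]
Give $\mathcal Z_t$ the product measure $\pi_t$ that is uniform on the indices and equals $P$ on the other blocks. For $z\in\mathcal Z_t$, obtain $y(z)$ by replacing each index $j_i$ with $g_i(j_i)$.

Start with $I_K=\{z\in\mathcal Z_K:y(z)\in T'\}$. For $t=K,\dots,1$, obtain $I_{t-1}\subseteq\mathcal Z_{t-1}$ by applying $\Phi_t$ to every section of $I_t$ along coordinate $t$. By \eqref{eq:size},
\begin{equation}
P(I_0)\le2^{\sum_t\zeta(\eta_t)}\pi_K(I_K),\qquad\E\,\pi_K(I_K)=P(T').\label{eq:mass}
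\end{equation}
To track the probability that is lost, define
\[
\varepsilon_t=\E\sum_{z\notin I_t}\pi_t(z)\frac{Q'(y(z))}{P(y(z))}.
\]
Then $\varepsilon_K=0$ and $\varepsilon_0=1-\E\,Q'(I_0)$. We claim that $\varepsilon_{t-1}\le4\varepsilon_t+O(1/n)$.

Let $w$ denote the coordinates of $z$ other than the $t$th. It has the same distribution under $\pi_t$ and $\pi_{t-1}$. Draw $w$ independently of the samples, and reweight the joint distribution by the marginal density $Q'(y(w))/P(y(w))$. After reweighting, $y(w)$ has the $Q'$-distribution of $y_{-t}$. The sample $g_t$ is still IID and is independent of $y(w)$. Let $q=Q'(\cdot|y(w))/P$, and let $I(w)$ be the section of $I_t$ at $w$. Under the new distribution,
\[
\varepsilon_t=\E\Big[\frac1{m_t}\sum_{j\notin I(w)}q(g_t(j))\Big],\qquad\varepsilon_{t-1}=1-\E\,Q'\big(\Phi_t(I(w))\,\big|\,y(w)\big).
\]
Outside an event of probability $4\varepsilon_t+O(1/n)$, the following all hold:
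\begin{itemize}
\item $y(w)$ is good, and $g_t$ satisfies \eqref{eq:cover};
\item $m_t^{-1}\sum_jq(g_t(j))\ge3/4$, by Chebyshev's inequality, since the mean is one and the variance is at most $2^{\rho_t}/m_t$;
\item $m_t^{-1}\sum_{j\notin I(w)}q(g_t(j))\le1/4$, by Markov's inequality.
\end{itemize}
In that case \eqref{eq:dom} gives $q\le u_\mu$ for some $\mu\in\mathcal M$, so the hypothesis of \eqref{eq:cover} holds for $I(w)$. Using \eqref{eq:dom} again, we get $Q'(\Phi_t(I(w))|y(w))\ge1-1/n$. This proves the claim.

Since $K<L^2$, it follows that $\varepsilon_0=O(1/n)$. By Markov's inequality, some realization of the samples has both $Q'(I_0)\ge1/2$ and $\pi_K(I_K)\le2P(T')$. Let $\hat T\subseteq\cY^n$ be the set of sequences whose blocks lie in $I_0$. Then
\[
Q(\hat T)\ge Q(\mathcal E)/2\ge n^{-2L^2}.
\]
By \eqref{eq:budget} and H\"older's inequality, $\sum_t\zeta(\eta_t)\le n(2L^{-1/2}+c_0L^{-1/8})+o(n)$. For large $L$, \eqref{eq:proj} and \eqref{eq:mass} thus give $P_Y^n(\hat T)\le2^{-n\delta/2}$.

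The set $\hat T$ is determined by the blocks, the integers $\rho_t,\eta_t$, the samples and $I_K$. These can be described with
\[
O(n\log n)+O(n)\sum_tm_t+\prod_tm_t\le2^{n(r_1+L^{-1/2})+O(\log n)}
\]
bits, which is at most $2^{nr_2}$ for large $L$. None of the conditions on $L$ depends on $T$ or $A$. Taking $\mathcal T_n$ to be the family of all sets $\hat T$ obtained in this way proves Lemma \ref{lem:step}.

\subsection{Proof of Theorem \ref{thm:cont}}\label{sec:iterate}
Start with $A=T^\leftarrow\setminus F_0$. While $P_X^n(A)>2^{-ns}$, take $\hat T$ from Lemma \ref{lem:step} and remove from $A$ the set
\[
\hat F=\{\bm x:W^n(\hat T|\bm x)\ge n^{-c}/2\}.
\]
Markov's inequality gives $P_X^n(\hat F)\le2n^c2^{-n\delta/2}$. Since $Q(\hat T)\ge n^{-c}$, each step removes at least a fraction $n^{-c}/2$ of the probability of $A$. The process therefore stops within $\lceil2sn^{c+1}\rceil$ steps.

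Let $F$ be the union of $F_0$ and the removed sets. Its probability is exponentially small, uniformly in $T$. It is determined by polynomially many members of $\mathcal T_n$, and $r_2<r$. The sets $F$ form the required family.

\subsection{Main Proof}
We show that, for every $s'>0$,
\begin{equation}
R>\max\{\CF(B),\DF(s')\}\quad\Longrightarrow\quad\limsup_{n\to\infty}p_n(R,B,s)\le s/s'.\label{eq:conv}
\end{equation}
For the channel $W_\gamma$ we have $I(X;Z|\tilde Y)=(1-\gamma)I(X;Z|Y)$ and $I(Z;\tilde Y)\le I(Z;Y)+\gamma\log|\cX|$. Its value of $\DF(s')$ is thus at most $\DF(s'/(1-\gamma))+\gamma\log|\cX|$. Choose $\gamma$ and $r<R$ such that this is less than $r$.

Let $T_S$ be the set that Lemma \ref{lem:det} assigns to $\varphi_n(\cdot,S)$. Let $F_S$ be its container from Theorem \ref{thm:cont}, applied to $W_\gamma$ with parameters $s'$ and $r$. Averaging \eqref{eq:det} over the ensemble gives
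\begin{equation}
\P\{\hat M=M\}\le\P\{\bm X(M)\in F_S\}+\P\{\bm X(M)\in T_S^\leftarrow\setminus F_S\}+o(1).\label{eq:split}
\end{equation}
Let $S'$ be any function of the codebook. The codewords are independent, and each has distribution at most $2^{o(n)}P_X^n$. Hence
\[
\frac1N\sum_m\E D(P_{\bm X(m)|S'}\|P_X^n)\le\frac1N\sum_mI(\bm X(m);S')+o(n)\le\frac{H(S')}N+o(n).
\]
By data processing, any sets $F(S')$ with $P_X^n(F(S'))\le2^{-na}$ satisfy
\[
\P\{\bm X(M)\in F(S')\}\le\frac{H(S')}{Nna}+o(1).
\]
For the first term of \eqref{eq:split}, take $S'=F_S$ and $a=\delta'$. Its entropy is at most $2^{nr}=o(N)$, so this term vanishes. For the second term, take $S'=S$ and $a=s'$, which gives $s/s'+o(1)$. This proves \eqref{eq:conv}.

Letting $s'$ increase to $s^*(R)$ gives the upper bound in \eqref{eq:limit}. Finally, let $R>C(B,s)$. If $R>B$, then $p_n\le2^{n(B-R)}$. Otherwise $R>\DF(s)$, and by continuity \eqref{eq:conv} applies with some $s'>s$. In both cases $\limsup p_n<1$. This completes the proof of Theorem \ref{thm:cc}.

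\section{Concluding Remarks}\label{sec:end}
We determined how much a single relay must know about a random codebook in order to beat the information bottleneck. For the ensembles considered, it must know enough to decode. The oblivious capacity therefore remains exact for relays that store a constant fraction of the description of the code. Three questions remain open.

\emph{1)} Theorem \ref{thm:lin} uses the symmetry of the channel to make all cosets of a subspace equally visible. We have not treated asymmetric channels or larger fields.

\emph{2)} With a direct link or several relays, the natural analogue of Lemma \ref{lem:det} gives a detector that sees several observations at once. It is not clear whether each relay still has a threshold determined by its own channel alone.

\emph{3)} Below the threshold, memory does not increase capacity. It may still improve the error exponents studied in \cite{WJ}.

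\appendices
\section{Proofs of Preliminary Lemmas}\label{app:pre}
\subsection{Proof of Lemma \ref{lem:dual}}
For part (a), let $\lambda\ge0$ be a supergradient of $\CF$ at $B$. Consider the upper concave envelope of
\[
\nu\mapsto D(\nu\cdot P_{X|Y}\|P_X)-\lambda D(\nu\|P_Y).
\]
Its value at $P_Y$ is $\max_U[I(X;U)-\lambda I(Y;U)]\le\CF(B)-\lambda B$. Since $P_Y$ lies in the relative interior of the simplex, the envelope has a supporting hyperplane there. This hyperplane gives $v$.

Part (b) follows in the same way. Take a supergradient of $\DF$ at $s$, take the envelope at $P_X$, and use $I(X;Z|Y)=I(X;Z)-I(Y;Z)$.

\subsection{Proof of Lemma \ref{lem:blow}}
Let $f$ be the Hamming distance to $A$. The bounded differences inequality \cite[Chapter 6]{BLM} gives $e^{-\ell}\le\mu(A)\le e^{-2(\E f)^2/b}$, so $\E f\le\sqrt{b\ell/2}$. A second application gives $\mu\{f>\sqrt{2b\ell}\}\le e^{-\ell}\le2^{-\ell}$.

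Let $t=\min\{b,\lfloor\sqrt{2b\ell}\rfloor\}$. Each point of $A^{+\ell}$ agrees with a point of $A$ outside some set of $t$ coordinates. With $p=\min_yP_Y(y)$, this gives $P_Y^b(A^{+\ell})\le\binom btp^{-t}P_Y^b(A)$. Put $u=t/b$. The logarithm of the factor is at most $bu\log(e/(pu))=O(b\sqrt u)=O(b^{3/4}\ell^{1/4})$.

\section{Proof of Lemma \ref{lem:dense}}\label{app:dense}
Let $\mathcal U=\{u_\mu:\mu\in\mathcal M\}\cup\{0\}$. Its members satisfy $0\le u\le2^\rho$ and $\E_Pu\le2^\eta$, and $\ln|\mathcal U|\le n^2$ for large $n$. For $\tau>0$, define
\[
\Xi_\tau=\sup_{w\in\operatorname{conv}\mathcal U}\Big(\frac1m\sum_j|w(g(j))-\tau|^+-\E_P|w-\tau|^+\Big)\ \ge0.
\]
Let $\sigma_j$ be independent uniform signs. Symmetrization and the contraction principle \cite[Chapter 11]{BLM} give
\[
\E\,\Xi_\tau\le2\,\E\max_{u\in\mathcal U}\frac1m\sum_j\sigma_ju(g(j)).
\]
Put $\theta=n^{-2}2^{-\rho-\eta}$. Since $\cosh x\le1+x^2$ for $|x|\le1$, we have $\E e^{\theta\sigma_ju(g(j))}\le\exp(\theta^22^{\rho+\eta})$. The expected maximum is therefore at most
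\[
\frac{\ln|\mathcal U|}{\theta m}+\theta2^{\rho+\eta}\le\frac2{n^2}.
\]
There are $O(n)$ powers of two in $[1/8,m]$. By Markov's inequality, with probability $1-O(1/n)$ we have $\Xi_\tau\le1/8$ for all of them. If this fails, let $\Phi_g$ be identically empty.

Otherwise, fix $I\subseteq[m]$, and let $\mathcal U_I$ be the set of $u_\mu$ that satisfy the hypothesis of \eqref{eq:cover}. If it is empty, put $\Phi_g(I)=\emptyset$. If not, let $a=|I|/m$, and choose a power of two $\tau$ with $1/16<\tau a\le1/8$. For every $w\in\operatorname{conv}\mathcal U_I$,
\[
\frac12\le\frac1m\sum_{j\in I}w(g(j))\le\tau a+\Xi_\tau+\E_P|w-\tau|^+.
\]
Thus $f=1\{w>\tau\}$ satisfies $\E_P[wf]\ge1/4$ and $\E_Pf\le2^\eta/\tau\le16a2^\eta$. By the minimax theorem, a single function $f:\cY^b\to[0,1]$ with $\E_Pf\le16a2^\eta$ satisfies $\E_P[uf]\ge1/4$ for all $u\in\mathcal U_I$.

Let $A=\{f\ge2^{-\eta}/8\}$. Then $P(A)\le2^{2\eta+7}a$, and $\E_P[u1_A]\ge1/8$ for all $u\in\mathcal U_I$. Hence $\mu(A)\ge2^{-\eta}/8\ge2^{-\eta}/n$ whenever $u_\mu\in\mathcal U_I$. Set $\Phi_g(I)=A^{+(\eta+\log n)}$. Lemma \ref{lem:blow} gives both \eqref{eq:size} and \eqref{eq:cover}.

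\begin{thebibliography}{99}
\bibitem{SSSK} A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
\bibitem{TPB} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.
\bibitem{AZCS} I. E. Aguerri, A. Zaidi, G. Caire, and S. Shamai, ``On the capacity of cloud radio access networks with oblivious relaying,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 7, 2019.
\bibitem{WJ} H. Wu and H. Joudeh, ``Error exponents for oblivious relaying and connections to source coding with a helper,'' arXiv:2505.00567, 2025.
\bibitem{LAL} Y. Liu, S. Heidari Advary, and C. T. Li, ``Nonasymptotic oblivious relaying and variable-length noisy lossy source coding,'' arXiv:2501.13582, 2025.
\bibitem{WJ2} H. Wu and H. Joudeh, ``Exponential error bounds for information bottleneck source coding problems,'' arXiv:2510.08364, 2025.
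\bibitem{SES} O. Simeone, E. Erkip, and S. Shamai, ``On codebook information for interference relay channels with out-of-band relaying,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 5, 2011.
\bibitem{WX} X. Wu and L.-L. Xie, ``Asymptotic equipartition property of output when rate is above capacity,'' arXiv:0908.4445, 2009.
\bibitem{BSC} A. Bennatan, S. Shamai, and A. R. Calderbank, ``Soft-decoding-based strategies for relay and interference channels: Analysis and achievable rates using LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.
\bibitem{Tuncel} E. Tuncel, ``Capacity/storage tradeoff in high-dimensional identification systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, 2009.
\bibitem{WO} M. B. Westover and J. A. O'Sullivan, ``Achievable rates for pattern recognition,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 1, 2008.
\bibitem{GPSS} M. Goswami, R. Pagh, F. Silvestri, and J. Sivertsen, ``Distance sensitive Bloom filters without false negatives,'' in \emph{Proc. ACM-SIAM SODA}, 2017.
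\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, no. 2, 2025.
\bibitem{BMS} J. Balogh, R. Morris, and W. Samotij, ``Independent sets in hypergraphs,'' \emph{J. Amer. Math. Soc.}, vol. 28, 2015.
\bibitem{ST} D. Saxton and A. Thomason, ``Hypergraph containers,'' \emph{Invent. Math.}, vol. 201, 2015.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan, ``Dense subsets of pseudorandom sets,'' in \emph{Proc. IEEE FOCS}, 2008.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 1, 1998.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
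\bibitem{Gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 6, 1975.
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\end{thebibliography}

\end{document}
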